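\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hf}{\widehat f}
\newcommand{\hg}{\widehat g}
\newcommand{\tB}{\widetilde B}

\title{Depth Does Not Undersmooth: The Bias Order of Least-Squares Neural Networks and the Limits of Subagging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subagging and subsample-based confidence intervals for deep neural networks (DNN) rest on assumptions about the bias of a single trained network. It is usually supposed that an oversized network is undersmoothed, so that its bias follows its approximation error. We determine the bias order of the least-squares estimator over fully connected ReLU networks with finite-precision weights. For all but a vanishing fraction of the architectures in a polynomial range of widths and depths, the worst-case mean absolute bias over a $\xi$-H\"older ball in dimension $d$ is $n^{-\xi/(2\xi+d)}$, up to logarithmic factors. This order does not depend on the size of the network. For a polynomially oversized network it is polynomially larger than the approximation error and polynomially smaller than the root mean squared error. Consequently, subagging removes the cost of overfitting, but its rate never improves on the minimax rate of a single subsample, and the associated pivot intervals fail when there are too many subsamples. The proofs use the fact that a few extra layers can compute a hash function which makes a weak signal indistinguishable from noise.
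\end{abstract}

\section{Introduction}
The risk of least-squares regression with deep neural networks (DNN) is by now well understood. Suppose that the regression function has smoothness $\xi$ on a $d$-dimensional cube, and put
\[
r_n=n^{-\xi/(2\xi+d)},\qquad K_n=nr_n^2=n^{d/(2\xi+d)}.
\]
A ReLU network with about $K_n$ parameters attains the optimal rate $r_n$ of Stone (1982); see Schmidt-Hieber (2020), Kohler and Langer (2021) and, for a bound without logarithmic factors, Nagler (2026).

Inference and aggregation require more. One has to know how the risk divides into bias and variance, where the bias is $\E\hf(x)-f(x)$. For a linear smoother the bias is essentially the approximation error, and enlarging the model makes it negligible. This is called undersmoothing.

Wu and Politis (2024) transferred this idea to networks. They averaged DNN estimators over the subsamples of Politis (2021), with width and depth playing the part of a bandwidth, and they expected greater depth to lower the bias. They also pointed out that no theorem connected the bias with the architecture. Their theory therefore postulates a bias of order $n^{-\Lambda/2}$ (their assumption A4), with $\Lambda$ larger than the exponent $\xi/(\xi+d)$ in the risk bound of Farrell et al.\ (2021) (their assumption A5). Later work has the same gap. Meng and Li (2025) assume that the bias of an oversized network is dominated by its approximation error, and Ghosal et al.\ (2026) impose a condition of the same kind in the Cox model.

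The available general results do not decide the matter. Derumigny and Schmidt-Hieber (2023) bound the bias of any estimator from below in terms of its variance, but a bound valid for all estimators must allow for undersmoothed linear ones. Kur et al.\ (2023) separate the bias and the variance of least squares over \emph{convex} classes. Banerjee et al.\ (2019) obtain the bias order of isotonic regression from its special structure. Network classes are not convex, and their minimizers have no usable description.

In this paper we find the bias order of the least-squares DNN estimator itself, with no debiasing step and with an arbitrary choice among the minimizers. The networks are fully connected, with width $H$, depth $L$, size $W=H^2L$ and finite-precision weights. Ignoring logarithms and a vanishing fraction of architectures, we prove the following.
\begin{itemize}
\item[(a)] \emph{Depth does not undersmooth.} If $H^2\le K_n$, the worst-case bias is at least $r_n$ for depths up to $W=nr_n$. At the design points this holds up to $W=n$.
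\item[(b)] \emph{Overfitting is variance.} At the design points, the squared bias of a deep network is at most the risk bound of the best shallower network plus $HL/n$. The risk itself is of order $H^2L/n$.
\item[(c)] \emph{The bias exponent is $\Lambda=2\xi/(2\xi+d)$} whenever $H(H+L)\le K_n\le W\le nr_n$. Here the bias at a new point is measured in mean absolute value. The exponent is exact both in the worst case and for a generic fixed regression function.
\item[(d)] In the same range, with $n$ replaced by the subsample size $b$, the subagged estimator has error of exact order $r_b$ once there are enough subsamples.
\end{itemize}
To our knowledge, these are the first bounds that separate the bias of a least-squares network from its approximation error on one side and from its risk on the other. Remark \ref{rem:scope} lists the cases that are not covered.

Several ingredients of the proof come from elsewhere. Reading an average response off the derivative of an optimal value is standard for disordered systems (Aizenman and Wehr, 1990). Hiding a slightly non-uniform string with a short pseudo-random key is the idea of entropic security (Russell and Wang, 2002; Dodis and Smith, 2005). We combine it with the second-moment method for mixtures (Ingster and Suslina, 2003). Harel et al.\ (2024) built pseudo-random generators inside quantized networks in order to interpolate noisy labels. Donoho (2002) showed that a minimum-complexity denoiser can behave like a draw from a posterior distribution, which is close in spirit to our conclusions.

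Section 2 defines the networks and Section 3 recalls scalable subsampling. Section 4 contains the results and Section 5 concludes. All proofs are in Appendix A.

As for notation, $\|g\|_1=\E|g(X)|$ and $\|g\|_2^2=\E g(X)^2$, while $\E_n$ is the average over the design points. The letter $C$ denotes constants that depend only on $d$, $\xi$ and the quantities $M,\mathcal A,\mu,p$ introduced below. The letter $c$ denotes one absolute constant, fixed in Appendix A. All statements are for sufficiently large sample sizes, with $H$ and $L$ at most the sample size.

\section{Fully connected deep neural network with finite precision}
Fix a positive integer $M$ and a finite set $\mathcal A=-\mathcal A$ of real numbers that contains $0,\frac12,1,2$. The finite numbers of any standard floating-point format form such a set. A network of width $H$ and depth $L$ is a map
\[
g=A_L\circ\mathrm{ReLU}\circ A_{L-1}\circ\cdots\circ\mathrm{ReLU}\circ A_0 .
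\]
The maps $A_0:\mathbb R^d\to\mathbb R^H$, $A_1,\dots,A_{L-1}:\mathbb R^H\to\mathbb R^H$ and $A_L:\mathbb R^H\to\mathbb R$ are affine, with all weights and intercepts in $\mathcal A$. They are evaluated in exact arithmetic.

Let $\F(H,L)$ consist of the networks with $|g|\le 2M$ on $D=[-1,1]^d$. This class is symmetric, contains $0$, and increases with $H$ and with $L$. With $W=H^2L$ we have
\begin{equation}\label{eq:count}
\log|\F(H,L)|\le CW .
\end{equation}
We observe $Y_i=f(X_i)+\epsilon_i$ for $i=1,\dots,n$. The DNN estimator is any measurable selection
\[
\hf\in\arg\min_{g\in\F(H,L)}\sum_{i=1}^n\big(Y_i-g(X_i)\big)^2 .
\]
Its bias at a new point and its bias at a design point are, respectively,
\[
B_f(x)=\E\hf(x)-f(x),\qquad 
\tB_f(x)=\frac1n\sum_{i=1}^n\E\big[\hf(X_i)\mid X_i=x\big]-f(x).
\]
The second function appears in the bias--variance decomposition of the empirical risk:
\begin{equation}\label{eq:bv}
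\E\,\E_n(\hf-f)^2=\|\tB_f\|_2^2+\E\,\E_n(\hf-f-\tB_f)^2 .
\end{equation}

\section{Scalable subsampling}
The method of Politis (2021) uses $q$ deterministic blocks of $b$ consecutive observations. Let $\hf_{b,j}$ be the estimator computed from block $j$, by the same rule in every block. The subagged estimator is
\[
\overline f=\frac1q\sum_{j=1}^q\hf_{b,j}.
\]
If the blocks are disjoint and $q=\lfloor n/b\rfloor$, averaging divides the variance by $q$. Whatever the blocks are, it leaves the bias unchanged.

\begin{Example}[The linear benchmark]\normalfont
A series estimator with $W$ terms has bias of order $W^{-\xi/d}$ and variance of order $W/b$. With the oversized choice $W=K_n$, the subagged estimator attains the full-sample rate $r_n$. Politis (2021) and Zhang et al.\ (2015) give results of this type for kernel methods.

The networks in the theory of Wu and Politis (2024) have size about $n^{d/(\xi+d)}$. If their bias were $W^{-\xi/d}$, then $\Lambda$ would equal $2\xi/(\xi+d)$. The bound $n^{-\Lambda/(\Lambda+d/(\xi+d))}$ in Theorem 4.2 of that paper would then be exactly $r_n^2$. The optimality of subagging thus depends on whether networks behave like this benchmark.
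\end{Example}

\section{Estimation inference with DNN}
We work under the following conditions.
\begin{itemize}
\item C1: The $X_i$ are i.i.d.\ with a density $\mu$ on $D$ that is bounded away from $0$ and $\infty$ and satisfies $\mu(-x)=\mu(x)$.
\item C2: $|f|\le M$. The $\epsilon_i$ are i.i.d., independent of the design, with mean zero and $|\epsilon_i|\le M$. Their density $p$ satisfies $\int\big(\sqrt{p(y-t)}-\sqrt{p(y)}\big)^2dy\le It^2$ for some $I<\infty$ and all $t$.
\item C3: $p(-y)=p(y)$.
\end{itemize}
The condition on $p$ in C2 holds when the Fisher information is finite. Let $\C$ be the H\"older ball of smoothness $\xi$ and radius $M$ on $D$. That is, writing $\xi=s+\alpha$ with $s$ an integer and $0<\alpha\le1$, the derivatives of order at most $s$ are bounded by $M$, and those of order $s$ are $\alpha$-H\"older with constant $M$.

For comparison we first record the risk of an oversized network. The upper bound is standard, and the lower bound is in the spirit of Kur and Rakhlin (2021).

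\begin{Lemma}\label{lem:risk}
Assume C1--C2, $H,L\ge\log^cn$ and $K_n\log^cn\le W\le n$. Uniformly over $f\in\C$, both $\E\|\hf-f\|_2^2$ and $\E\,\E_n(\hf-f)^2$ lie between $W/(Cn)$ and $CW/n$.
\end{Lemma}

\subsection{Regular architectures}
The ability of an architecture to fit pure noise is measured by
\[
G(H,L)=\E\max_{g\in\F(H,L)}\sum_{i=1}^n\big[\epsilon_i^2-(\epsilon_i-g(X_i))^2\big],
\]
with $G(H,L)=0$ for $L\le0$. We call $(H,L)$ \emph{regular} if this quantity has no abnormal jump nearby, in the sense that for every integer $\ell\ge1$,
\begin{align}
G(H,L+\ell)-G(H,L)&\le H^2\ell\,\log^2n,\tag{R1}\\
G(H+2d,L+\ell)-G(H-2d,L-\ell)&\le (H^2\ell+HL)\log^2n.\tag{R2}
\end{align}
Regularity involves neither $f$ nor the choice of minimizer, and nearly all architectures have it.

\begin{Lemma}\label{lem:reg}
Assume C1--C2, and let $4d\le H_0\le n$ and $1\le L_0\le n$ be integers. For each $H$, (R1) fails for at most a fraction $C/\log n$ of the depths in $(L_0,2L_0]$. Condition (R2) fails for at most a fraction $C/\log n$ of the pairs in $(H_0,2H_0]\times(L_0,2L_0]$.
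\end{Lemma}

\subsection{The bias order of the DNN estimator}
The first result is an oracle inequality for the bias. It requires no smoothness of $f$.

\begin{Theorem}\label{thm:upper}
Assume C1--C3, (R2) and $H\ge\log^cn$. Put
\[
\tau^2=\log^cn\cdot\min_{1\le\ell\le L}\ \min_{\varphi\in\F(\lfloor H/2\rfloor,\ell)}\Big\{\|f-\varphi\|_2^2+\frac{H^2\ell+HL}{n}\Big\}.
\]
Then $\|\tB_f\|_2\le\tau$ and $\|B_f\|_1\le C(\tau+W/n)$.
\end{Theorem}

The usual bound on the root mean squared error contains $\sqrt{W/n}$. In Theorem \ref{thm:upper} the depth $\ell$ of the best shallower network takes the place of $L$. The unnecessary layers contribute only the smaller terms $\sqrt{W/(Hn)}$ and $W/n$.

The second result shows that those layers cannot bring the bias below the minimax rate.

\begin{Theorem}\label{thm:lower}
Assume C1--C2, (R1), $H\ge\log^cn$, $H^2\le K_n/\log^cn$ and $W\le n/\log n$. Then there is $f\in\C$ with
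\[
\|\tB_f\|_1\ge r_n/\log^cn .
\]
If $W\le nr_n/\log^cn$, the same $f$ satisfies $\|B_f\|_1\ge r_n/\log^cn$.
\end{Theorem}

The two bounds meet in the range
\begin{equation}\label{eq:range}
H\ge\log^cn,\qquad H(H+L)\le\frac{K_n}{\log^cn},\qquad K_n\log^cn\le W\le\frac{nr_n}{\log^cn}.
\end{equation}
For every $\xi$ and $d$, this range contains networks that are oversized by a power of $n$. One may take $H\asymp K_n^{1/2-\eta}$ and $L\asymp K_n^{3\eta}$ with $\eta>0$ small.

\begin{Theorem}\label{thm:exact}
Assume C1--C3, and for each $n$ let $(H,L)$ be regular and satisfy \eqref{eq:range}. Then
\[
\frac{r_n}{\log^cn}\le\sup_{f\in\C}\|B_f\|_1\le r_n\log^cn .
\]
Moreover, for every $f$ in a dense $G_\delta$ subset of $\C$ with the uniform norm,
\[
\limsup_{n\to\infty}\frac{\log\|B_f\|_1}{\log n}=-\frac{\xi}{2\xi+d}.
\]
\end{Theorem}

\begin{Example}[Three different exponents]\normalfont
Let $\xi=d$, and take $H$ and $L$ a suitable logarithmic factor below $n^{1/6}$. Then $W$ is about $n^{1/2}=n^{d/(\xi+d)}$, the size considered by Wu and Politis. Up to logarithms, the mean squared error is $n^{-1/2}$ by Lemma \ref{lem:risk}, and the squared approximation error is at most $n^{-1}$ by Lemma \ref{lem:net}(e). The worst-case value of $\|B_f\|_1^2$ is $n^{-2/3}$.
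\end{Example}

\begin{Remark}[Assumptions A4 and A5]\normalfont
For any $\xi$ and $d$, take a regular architecture with $H\asymp L$ and $W\asymp n^{d/(\xi+d)}$. Theorem \ref{thm:upper} and Lemma \ref{lem:net}(e) give $\|B_f\|_1=O(n^{-\Lambda/2})$ on $\C$ for every
\[
\Lambda<\min\Big\{\frac{2\xi}{2\xi+d},\ 1-\frac{2d}{3(\xi+d)}\Big\}.
\]
The right side exceeds $\xi/(\xi+d)$. For these networks, A4 and A5 of Wu and Politis are therefore true on average over $x$. On the other hand, in the range \eqref{eq:range} and for generic $f$, A4 is false for every $\Lambda>2\xi/(2\xi+d)$.
\end{Remark}

\begin{Remark}[Idea of the proofs]\normalfont
If $\E\hf$ is correlated with a function $u$, then adding $u$ to the signal increases the best achievable reduction in training loss at first order. However, a few additional layers can multiply the signal by pseudo-random signs, which makes it look like noise. For a regular architecture those layers bring little gain, and so the signal brings little gain either.

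A given signal $v$ can be hidden by a hash function with about $n\|v\|_2^2$ coefficients. This cost is of second order in $v$, which yields Theorem \ref{thm:upper}. A random signal spread over $N\gg n\|v\|_2^2$ coordinates needs only about $(n\|v\|_2^2)^2/N$ coefficients. This is far less than the gain that tracking the signal would produce, which yields Theorem \ref{thm:lower}.
\end{Remark}

\subsection{Scalable subagging DNN estimator and confidence intervals}
The basic pivot interval of Wu and Politis (2024) has the form
\begin{equation}\label{eq:ci}
\overline f(x)\pm z\,\widehat s(x)/\sqrt q,\qquad \widehat s(x)^2=\frac1q\sum_{j=1}^q\big(\hf_{b,j}(x)-\overline f(x)\big)^2,
\end{equation}
where $z$ is a fixed critical value. In the next theorem, all conditions on the architecture refer to the sample size $b$.

\begin{Theorem}\label{thm:sub}
\begin{itemize}
\item[(a)] Assume the conditions of Theorem \ref{thm:lower}, including $W\le br_b/\log^cb$. For every $n$ and every deterministic family of subsamples of size $b$,
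\[
\sup_{f\in\C}\E\|\overline f-f\|_1\ge r_b/\log^cb .
\]
\item[(b)] Under the conditions of Theorem \ref{thm:exact}, with $q=\lfloor n/b\rfloor$ disjoint blocks,
\[
\sup_{f\in\C}\E\|\overline f-f\|_1\le r_b\log^cb+C\sqrt{W/n}.
\]
\item[(c)] In the setting of (b), suppose that $qK_b/(W\log^{2c}b)\to\infty$. Then there are $f_b\in\C$ and $x_b\in D$ for which the coverage probability of \eqref{eq:ci} tends to zero.
\end{itemize}
\end{Theorem}

Once $q\ge W/K_b$, the average of oversized networks is thus as accurate, up to logarithms, as a network of the correct size trained on one block. In this sense subagging performs model selection, as Wu and Politis observed in their simulations. Further blocks bring no improvement in the rate. For $b=n^\beta$, the worst-case error exceeds the minimax rate by the factor $n^{(1-\beta)\xi/(2\xi+d)}$, up to logarithms, even if all $\binom nb$ subsamples are used.

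\begin{Remark}[Scope]\label{rem:scope}\normalfont
The results concern exact minimizers and a fixed finite set of weights. They separate the bias from the risk and the approximation error by a power of $n$ only when the depth grows like a power of $n$, however small. They do not cover the real-weight networks of logarithmic depth in Theorem 4.1 of Wu and Politis, nor networks trained by gradient methods. Lemma \ref{lem:reg} does not identify the exceptional architectures. The lower bounds hold a fortiori in $L_2$ and in the uniform norm, but the upper bound at a new point is proved only in $L_1$.
\end{Remark}

\section{Conclusions}
We have determined the bias order of least-squares deep networks over a polynomial range of architectures. The bias stays at the minimax rate while the approximation error decreases and the variance increases. This confirms one premise of subsampling inference for DNN, namely that the excess error of an oversized network can be averaged away. For these estimators it refutes the other premise, that depth acts like an undersmoothing bandwidth. Attaining the full-sample rate by subagging them requires a change to the base estimator. It remains open whether width alone can undersmooth, and whether the same exponent holds with real weights.

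\appendix
\section{Proofs}
For a bounded function $v$ and a finite class $\G$, put
\[
\Gamma_v(g)=\sum_{i=1}^n\big[2(\epsilon_i+v(X_i))g(X_i)-g(X_i)^2\big],\qquad V(v;\G)=\E\max_{g\in\G}\Gamma_v(g).
\]
Thus $\Gamma_v(g)$ is the reduction in squared loss that $g$ achieves on the responses $\epsilon_i+v(X_i)$. We have $G(H,L)=V(0;\F(H,L))$, and $V$ is convex in $v$. If $\hg$ maximizes $\Gamma_v$ over $\G$, then evaluating $\Gamma_{v+u}$ at $\hg$ gives
\begin{equation}\label{eq:response}
2\,\E\sum_iu(X_i)\hg(X_i)\le V(v+u;\G)-V(v;\G).
\end{equation}
We abbreviate $\F=\F(H,L)$. Let $T$ denote truncation to $[-2M,2M]$. Applying $T$ to a prediction does not increase its loss on a response in that interval.

We often use the following consequence of Jensen's inequality. If $\E e^{U_g}\le1$ for each $g\in\G$, then
\begin{equation}\label{eq:select}
\E U_{\hg}\le\log|\G|\qquad\text{for every random }\hg\in\G .
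\end{equation}

\subsection{Preliminary lemmas}
\begin{Lemma}\label{lem:basic}
Let $Y_i=f(X_i)+\eta_i$, where the pairs $(X_i,\eta_i)$ are i.i.d., $\E[\eta_i\mid X_i]=0$, $|\eta_i|\le8M$ and $|f|\le M$. Let $\hg$ be a least-squares estimator over a finite class $\G$ of functions bounded by $4M$. Put $e=\hg-f$ and $Q=\log|\G|+n\min_{g\in\G}\|g-f\|_2^2$. Then, for every fixed $u$ with $|u|\le1$,
\[
\E\sum_ie(X_i)^2\le CQ,\qquad n\E\|e\|_2^2\le CQ,\qquad \E\sum_i(ue)(X_i)-n\E\!\int ue\,\mu\le CQ .
\]
In particular,
\begin{equation}\label{eq:inout}
\|\tB_f-B_f\|_1\le C\Big(W/n+\min_{g\in\F}\|g-f\|_2^2\Big).
\end{equation}
\end{Lemma}

\begin{proof}
By Hoeffding's lemma, \eqref{eq:select} applies to
\[
U_g=t\sum_i\eta_i(g-f)(X_i)-32t^2M^2\sum_i(g-f)(X_i)^2 .
\]
With $t=1/(128M^2)$ this gives $\E\sum\eta_ie(X_i)\le C\log|\G|+\frac14\E\sum e(X_i)^2$. The definition of $\hg$ gives $\E\sum e(X_i)^2\le2\E\sum\eta_ie(X_i)+n\min_g\|g-f\|_2^2$. The first claim follows.

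If $|h|\le1$, then $\E\exp h(X)\le\exp\int(h+h^2)\mu$. Hence, for a random member $\widehat h$ of a family of at most $|\G|$ such functions, \eqref{eq:select} gives
\[
\E\sum_i\widehat h(X_i)\le\log|\G|+n\E\!\int(\widehat h+\widehat h^2)\mu .
\]
The choice $\widehat h=-e^2/(50M^2)$, for which $\widehat h^2\le|\widehat h|/2$, proves the second claim. The choice $\widehat h=ue/(5M)$ then proves the third. Taking $u=\mathrm{sign}(\tB_f-B_f)$ and using \eqref{eq:count} gives \eqref{eq:inout}.
\end{proof}

We next define the hash functions, following Joffe (1974). Let $m=\lceil4\log_2n\rceil$. The \emph{key} of $x\in D$ is $\kappa(x)=\lfloor2^m|x_1|\rfloor \bmod 2^m$, regarded as an element of the field with $2^m$ elements. For a polynomial $P$ of degree less than $k$ over this field, put
\[
\sigma(x)=(-1)^{\text{first bit of }P(\kappa(x))}.
\]
Let $\Sigma_k$ be the family of these functions. They are even, and $\log|\Sigma_k|\le km$. A \emph{random} $\sigma\in\Sigma_k$ is obtained from a uniformly random $P$. By Lagrange interpolation, its values at any $k$ or fewer points with distinct keys are independent uniform signs.

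Let $D_0$ be the set of $x\in D$ with some coordinate within $2^{-2m}$ of a multiple of $2^{-m}$. By C1, the probability that some $X_i$ lies in $D_0$, or that two of the $X_i$ have the same key, is at most $Cn^{-2}$. All the quantities $\Gamma_v(g)$ below are bounded by $Cn$, so these events change their expectations by at most $C$.

\begin{Lemma}\label{lem:net}
There is an absolute constant $c_0\ge1$ with the following properties. Let $H\ge\log^{c_0}n$, and put $\ell(k)=\lceil(1+k/H^2)\log^{c_0}n\rceil$. Let $\sigma\in\Sigma_k$ and $\varphi\in\F(\lfloor H/2\rfloor,\ell)$.
\begin{itemize}
\item[(a)] For $g\in\F(H,L)$, the function $g(\sigma(x)x)$ agrees off $D_0$ with a member of $\F(H,L+\ell(k))$.
\item[(b)] For $g\in\F(H,L)$, the function $T(\sigma\cdot(g-\varphi))$ agrees off $D_0$ with a member of $\F(H+2d,L+\ell+\ell(k))$.
\item[(c)] For $g\in\F(H-2d,L')$, we have $T(g+\varphi)\in\F(H,L'+\ell+\ell(0))$.
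\item[(d)] Fix an integer $0\le j\le m$ and a grid of $N$ congruent dyadic boxes in $D$ with sides at least $2^{-m}$. A function with values $\pm2^{-j}$ that is constant on each box agrees off $D_0$ with a member of $\F(\lfloor H/2\rfloor,\lceil CN/H^2\rceil+\ell(0))$.
\item[(e)] Let $|f|\le M$, and let $f$ have finite H\"older norm of order $\zeta>0$. If $J\le n$ is a power of two, some member of $\F(\lfloor H/2\rfloor,\ell(J^d))$ is within $C'(J^{-\zeta}+1/n)$ of $f$ in $\|\cdot\|_2$. Here $C'$ and the required size of $n$ may also depend on $\zeta$ and on a bound for that norm.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Elementary operations.} We store a signed number in two neurons, as its positive and negative parts, and carry it forward with unit weights. Since $\mathcal A=-\mathcal A$, any of our networks can read an input stored in this way. Sums, differences, halving, doubling and positive parts need $O(1)$ neurons. So do the Boolean gates $1-\omega$ and $(\omega+\omega'-1)_+$, and the map $T$. The same holds for multiplying a number in $[-4M,4M]$ by a sign given as a bit $\omega$, because $\omega y=(y-4M(1-\omega))_+$ for $0\le y\le4M$. Call a network \emph{small} if its width and depth are at most a fixed power of $m$.

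\emph{Digits.} Start from $y=(x_j+1)/2$ and repeat $m+1$ times the steps
\[
\omega=\min\{1,2^{2m+1}(y-\tfrac12)_+\},\qquad y\leftarrow2y-\omega .
\]
This is a small network, and off $D_0$ it returns the first $m+1$ binary digits of $(x_j+1)/2$. A small Boolean circuit then gives $\kappa(x)$. The same procedure, started from $y=(t+\frac12)2^{-m-1}$, finds the parity of an integer $0\le t\le2^m$.

\emph{Polynomials.} We use the decomposition of Paterson and Stockmeyer (1973). Let $h=\lfloor H/m^{c'}\rfloor$, with $c'$ so large that $O(h)$ small networks fit side by side in width $H/2$. Write
\[
P(z)=\sum_{s<\lceil k/h^2\rceil}z^{sh^2}\sum_{j<h}z^{jh}\sum_{i<h}a_{sji}z^i .
\]
Compute $z^i$ and $z^{jh}$ for $i,j<h$, and also $z^{h^2}$, by repeated squaring in parallel small networks. Keep the results.

Fix $s$. Each bit of each of the $h$ innermost sums is the parity of a fixed subset of the bits of $(z^i)_{i<h}$. One layer with weights in $\{0,1\}$ computes all the corresponding integer sums, and parallel small networks take their parities. Then come $h$ parallel field multiplications, one more summation of the same kind, and one step of Horner's rule in $z^{h^2}$. Each $s$ costs a number of layers polynomial in $m$. Hence $\sigma$ is computed off $D_0$ with width $H/2$ and depth $(1+k/H^2)m^{O(1)}$.

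\emph{Parts (a)--(c).} For (a), carry $x$ while computing $\sigma$, form $\sigma(x)x$, run $g$, and apply $T$. For (b) and (c), run $g$ while $2d$ further neurons carry $x$. Then run $\varphi$, followed in (b) by the network for $\sigma$, while carrying $x$ and the values already obtained. Finish with elementary operations.

\emph{Part (d).} The box containing $x$ is specified by $\log_2N$ of the digits. Let $h$ be the largest power of two not exceeding $H/20$. Split these digits into three words $(i,i',s)$ that take at most $h$, $h$ and $\lceil N/h^2\rceil$ values. Let $t(i,i',s)\in\{0,1\}$ encode the required sign.

If the digits and their complements are stored, the indicator that a word has a given value is the single neuron $(1-\text{number of mismatches})_+$. Store the indicators $I_i$ and $I'_{i'}$ of the first two words. For each $s$ in turn, compute the indicator $I''_s$ of the third word, then the neurons
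\[
\Big(\sum_it(i,i',s)I_i+I'_{i'}+I''_s-2\Big)_+\qquad\text{for all }i',
\]
and add them to a running total. This uses three layers for each $s$, and width $3h$ plus a power of $m$. The final total is the required bit. Convert it into a sign, halve $j$ times, and apply $T$.

\emph{Part (e).} We use local Taylor expansions, as in Yarotsky (2017). Divide $D$ into $J^d$ equal cubes. On each cube, a Taylor polynomial approximates $f$ to within $C'J^{-\zeta}$. Round its coefficients to multiples of $2^{-m}$, and retrieve their $O(m)$ bits one after another by the construction in (d). A small Boolean circuit evaluates the polynomial at the point given by the digits of $x$. Halving, doubling and addition convert the result into a real number, to which we apply $T$. Rounding costs $C'2^{-m}$, and the set $D_0$ costs $C2^{-m/2}$ in $\|\cdot\|_2$.
\end{proof}

From now on we fix $c=3c_0+8$. The next lemma shows that a hashed weak signal is hardly easier to fit than noise.

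\begin{Lemma}\label{lem:hash}
There is a constant $C_1$ for which the following holds. Consider either of the cases:
\begin{itemize}
\item[(i)] $v_\theta=v$ is a single function, and $k\ge C_1(n\|v\|_2^2+\log n)$;
\item[(ii)] $v_\theta=\sum_{j=1}^N\theta_jv_j$, where the $v_j$ have disjoint supports and $\theta$ is uniform on $\{\pm1\}^N$, and $k\ge C_1(n^2\sum_j\|v_j\|_2^4+\log n)$.
\end{itemize}
In both cases $w=|v_\theta|$ does not depend on $\theta$. Suppose that $w\le7M$. Let $\G$ be a finite class of functions bounded by $4M$, with $0\in\G$. For a random $\sigma\in\Sigma_k$ independent of $\theta$,
\[
\E_{\theta,\sigma}V(\sigma v_\theta;\G)\le V(0;\G)+C+C\min\Big\{n\|w\|_2^2,\ \|w\|_\infty^2\sqrt{n\log|\G|}\Big\}.
\]
\end{Lemma}

\begin{proof}
Let $\mathbb Q$ be the law of the sample $(X_i,\epsilon_i+\sigma(X_i)v_\theta(X_i))_{i\le n}$. Let $\overline{\mathbb P}$ be the law of $(X_i,\epsilon_i+\omega_iw(X_i))_{i\le n}$, where the $\omega_i$ are independent uniform signs.

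\emph{Step 1: $\mathbb Q$ is close to $\overline{\mathbb P}$.} Under $\overline{\mathbb P}$, the response has conditional density
\[
\bar p(y\mid x)=\tfrac12\big[p(y-w(x))+p(y+w(x))\big].
\]
For a function $v$ with $|v|=w$, put
\[
\rho_v(x,y)=\frac{p(y-v(x))-p(y+v(x))}{2\bar p(y\mid x)},
\]
with $0/0=0$. Then $p(y-v(x))=(1+\rho_v)\bar p$ and $\rho_{\sigma v}=\sigma\rho_v$. Moreover,
\begin{equation}\label{eq:rho}
\int\rho_v\,\bar p\,dy=0,\qquad \int\rho_v^2\,\bar p\,dy\le\int\Big(\sqrt{p(y-w(x))}-\sqrt{p(y+w(x))}\Big)^2dy\le4Iw(x)^2 .
\end{equation}
Expanding the product in the likelihood ratio gives
\[
\frac{d\mathbb Q}{d\overline{\mathbb P}}=\sum_{S\subset\{1,\dots,n\}}s_SR_S,\qquad s_S=\E_\sigma\prod_{i\in S}\sigma(X_i),\qquad R_S=\E_\theta\prod_{i\in S}\rho_{v_\theta}(X_i,Y_i).
\]
By \eqref{eq:rho}, the $R_S$ are orthogonal under $\overline{\mathbb P}$, conditionally on the design. Let $\Omega$ be the event that the keys of the $X_i$ are distinct. On $\Omega$ we have $s_S=0$ for $1\le|S|\le k$, and $|s_S|\le1$ always. Therefore
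\begin{equation}\label{eq:chi}
\E_{\overline{\mathbb P}}\Big[1_\Omega\Big(\frac{d\mathbb Q}{d\overline{\mathbb P}}-1\Big)^2\Big]\le\sum_{|S|>k}\E_{\overline{\mathbb P}}R_S^2=\sum_{t>k}\binom nt\E_{\theta,\theta'}\langle\rho_{v_\theta},\rho_{v_{\theta'}}\rangle^t .
\end{equation}
Here $\theta'$ is an independent copy of $\theta$, and the inner product is that of $L_2(\mu\bar p)$.

Recall that $\binom nt\le(3n/t)^t$. In case (i), the $t$-th term is at most $(12In\|v\|_2^2/t)^t$. In case (ii), the inner product equals $\sum_j\theta_j\theta_j'\lambda_j$ for some numbers $0\le\lambda_j\le4I\|v_j\|_2^2$. By Khintchine's inequality, its $t$-th absolute moment is at most $(t\sum_j\lambda_j^2)^{t/2}$. The $t$-th term is then at most $(144I^2n^2\sum_j\|v_j\|_2^4/t)^{t/2}$.

For $C_1$ large, both bounds are at most $2^{-t}$, and \eqref{eq:chi} is at most $2^{-k}\le n^{-2}$. The complement of $\Omega$ has probability at most $Cn^{-2}$ under both laws. Their total variation distance is thus at most $C/n$. Consequently, $\E_{\theta,\sigma}V(\sigma v_\theta;\G)$ is within $C$ of the expected maximal loss reduction under $\overline{\mathbb P}$.

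\emph{Step 2: the loss reduction under $\overline{\mathbb P}$.} Let $\hg$ be a least-squares estimator over $\G$, chosen as a function of the sample only. Its loss reduction is $\Gamma_0(\hg)+2\sum_i\omega_iw(X_i)\hg(X_i)$. The first term has expectation at most $V(0;\G)$. The conditional expectation of $\omega_i$ given the sample is $\rho_w(X_i,Y_i)$. So the second term has expectation
\[
2\,\E\sum_i\rho_w(X_i,Y_i)\,w(X_i)\,\hg(X_i).
\]
By \eqref{eq:rho} and $|\hg|\le4M$, this is at most $Cn\|w\|_2^2$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality, it is also at most $C\|w\|_\infty^2\big(n\,\E\sum\hg(X_i)^2\big)^{1/2}$. Lemma \ref{lem:basic}, with $f=0$ and $\eta_i=\epsilon_i+\omega_iw(X_i)$, gives $\E\sum\hg(X_i)^2\le C\log|\G|$.
\end{proof}

We now move the hash function from the signal into the network.

\begin{Lemma}\label{lem:main}
Assume C1--C2 and $H\ge\log^{c_0}n$. Let $v_\theta$, $w$ and $k$ be as in Lemma \ref{lem:hash}, and put
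\[
\Delta=\min\Big\{n\|w\|_2^2,\ \|w\|_\infty^2\sqrt{n(W+k\log n)}\Big\}.
\]
\begin{itemize}
\item[(a)] If (R1) holds and the functions $v_\theta$ are odd, then
\[
\E_\theta V(v_\theta;\F)\le V(0;\F)+C(H^2+k)\log^{c_0+2}n+C\Delta .
\]
\item[(b)] Suppose that (R2) and C3 hold. Let $\varphi\in\F(\lfloor H/2\rfloor,\ell)$ with $1\le\ell\le L$. For every $f$ with $|f|\le M$,
\[
\E_\theta V(v_\theta;\F-\varphi)\le V(f-\varphi;\F-\varphi)+C(H^2\ell+HL+k)\log^{c_0+2}n+C\Delta .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Since $\sigma$ and $\mu$ are even, the map $\pi_\sigma(x)=\sigma(x)x$ preserves the design distribution. Also $v_\theta\circ\pi_\sigma=\sigma v_\theta$. Put $\G=\{g\circ\pi_\sigma:g\in\F,\ \sigma\in\Sigma_k\}$. Replacing $X_i$ by $\pi_\sigma(X_i)$ shows that $V(v_\theta;\F)\le V(\sigma v_\theta;\G)$ for every $\sigma$.

Average over $\theta$ and $\sigma$, and apply Lemma \ref{lem:hash} with $\log|\G|\le C(W+k\log n)$. By Lemma \ref{lem:net}(a), $V(0;\G)\le G(H,L+\ell(k))+C$. Condition (R1) completes the proof.

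(b) By C3, replacing $\epsilon_i$ by $\sigma(X_i)\epsilon_i$ does not change the joint law of the design and the errors. This replacement turns $\Gamma_v(g)$ into $\Gamma_{\sigma v}(\sigma g)$. Hence $V(v_\theta;\F-\varphi)\le V(\sigma v_\theta;\G)$, where now
\[
\G=\{\sigma\cdot(g-\varphi):g\in\F,\ \sigma\in\Sigma_k\}.
\]
This class contains $0$, because $\varphi\in\F$. Put $\ell'=\ell+\ell(k)$. Lemma \ref{lem:hash}, truncation and Lemma \ref{lem:net}(b) give
\[
\E_\theta V(v_\theta;\F-\varphi)\le G(H+2d,L+\ell')+C+C\Delta .
\]
In view of (R2), it remains to show that $V(f-\varphi;\F-\varphi)\ge G(H-2d,L-\ell')$.

If $L\le\ell'$, this holds because $0\in\F-\varphi$. Otherwise put $\F'=\F(H-2d,L-\ell')$. For $g\in\F'$ we have $T(g+\varphi)\in\F$ by Lemma \ref{lem:net}(c). Since $|f(X_i)+\epsilon_i|\le2M$, we also have $\Gamma_{f-\varphi}(T(g+\varphi)-\varphi)\ge\Gamma_{f-\varphi}(g)$. Thus $V(f-\varphi;\F-\varphi)\ge V(f-\varphi;\F')$. Finally, $V(\cdot\,;\F')$ is convex, and it is even by C3 and the symmetry of $\F'$. It is therefore minimized at $0$.
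\end{proof}

\subsection{Proofs of the results in Section 4}
\begin{proof}[Proof of Lemma \ref{lem:risk}]
Apply Lemma \ref{lem:net}(e) with $J\asymp n^{1/(2\xi+d)}$. It gives a network $\varphi$ of depth $o(L)$ with $n\|f-\varphi\|_2^2\le CK_n=o(W)$. The upper bounds follow from Lemma \ref{lem:basic}.

For the lower bounds, cut $D$ into $N$ equal slabs along the first coordinate. Here $N$ is a power of two, comparable to a small constant times $W$. Let $S_j$ be the sum of the errors whose design points fall in slab $j$. Since $N\le n$,
\[
\E|S_j|\ge(\E S_j^2)^{3/2}(\E S_j^4)^{-1/2}\ge C^{-1}\sqrt{n/N}.
\]
Let $g=a\,\mathrm{sign}(S_j)$ on slab $j$, with $\mathrm{sign}(0)=1$. Here $a$ is a power of two, comparable to a small constant times $\sqrt{N/n}$. By Lemma \ref{lem:net}(c) and (d), $T(g+\varphi)$ agrees off $D_0$ with a member of $\F$. Put $e=\hf-f$. Comparing $\hf$ with that member gives
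\[
\E\Gamma_0(e)\ge2a\sum_j\E|S_j|-2na^2-2n\|f-\varphi\|_2^2-C\ge W/C .
\]
For a fixed function $h$ with $|h|\le3M$ and a fixed $t>0$, Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
\E\big[\exp\{t(2\epsilon h(X)-h(X)^2)\}\mid X\big]\le\exp\{(2t^2M^2-t)h(X)^2\}\le1+C_th(X)^2 .
\end{equation}
Using each of these two bounds in \eqref{eq:select}, we get
\[
t\,\E\Gamma_0(e)\le CW+2t^2M^2\,\E\sum_ie(X_i)^2,\qquad t\,\E\Gamma_0(e)\le CW+C_t\,n\E\|e\|_2^2,
\]
where $C$ does not depend on $t$. Take $t$ to be a large constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The function $G$ is nonnegative and nondecreasing in both arguments. The first inequality in \eqref{eq:mgf} with $t=1/(2M^2)$, together with \eqref{eq:select} and \eqref{eq:count}, gives $G(H,L)\le CH^2L$. So (R1) and (R2) hold automatically for $\ell\ge L_0$. For smaller $\ell$, monotonicity shows that it suffices to check them, with the right sides halved, at the $O(\log n)$ powers of two $\ell\le2L_0$.

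Fix such an $\ell$. For any $H'$ and any $L'\le4L_0$, telescoping gives
\begin{align*}
\frac1{L_0}\sum_{L_0<L\le2L_0}\big[G(H',L+\ell)-G(H',L-\ell)\big]&\le\frac{2\ell}{L_0}G(H',4L_0)\le CH'^2\ell,\\
\frac1{H_0}\sum_{H_0<H\le2H_0}\big[G(H+2d,L')-G(H-2d,L')\big]&\le\frac{4d}{H_0}G(3H_0,4L_0)\le CH_0L_0 .
\end{align*}
The left side of (R1) is at most an increment of the first kind. The left side of (R2) is the sum of one increment of each kind. By Markov's inequality, each condition fails at this $\ell$ for at most a fraction $C/\log^2n$ of the architectures. Sum over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\ell$ and $\varphi$ that attain the minimum. Put $\delta=f-\varphi$ and $u=\tB_f+\delta$. The function $\hg=\hf-\varphi$ maximizes $\Gamma_\delta$ over $\F-\varphi$, and
\[
u(x)=\frac1n\sum_i\E[\hg(X_i)\mid X_i=x].
\]
Hence $|\delta|\le3M$ and $|u|\le4M$. For $0<t\le1$, inequality \eqref{eq:response} gives
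\[
2tn\|u\|_2^2\le V(\delta+tu;\F-\varphi)-V(\delta;\F-\varphi).
\]
Apply Lemma \ref{lem:main}(b) in case (i), with $v=\delta+tu$ and $k=\lceil C_1(n\|v\|_2^2+\log n)\rceil$. Writing $A=\log^{c_0+3}n$, we obtain
\[
2tn\|u\|_2^2\le A\big(H^2\ell+HL+n\|\delta\|_2^2+t^2n\|u\|_2^2\big).
\]
The choice $t=1/A$ yields $\|u\|_2^2\le A^2\big(\|\delta\|_2^2+(H^2\ell+HL)/n\big)$. Therefore $\|\tB_f\|_2\le\|u\|_2+\|\delta\|_2\le\tau$. The bound on $\|B_f\|_1$ follows from \eqref{eq:inout}, because $\|\delta\|_2^2\le3M\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put
\[
J=\big\lceil(n\log^{c_0+3}n)^{1/(2\xi+d)}\big\rceil,\qquad a=J^{-\xi}/\log n,\qquad \mathcal E=na^2,\qquad N=2^{d-1}J^d .
\]
Then
\begin{equation}\label{eq:par}
\frac{r_n}{C\log^{(c_0+5)/2}n}\le a\le r_n,\qquad \mathcal E\ge\frac{K_n}{C\log^{c_0+5}n},\qquad \frac{\mathcal E}{N}\le\frac1{\log^{c_0+3}n}.
\end{equation}
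Divide the half cube $\{x\in D:x_1\ge0\}$ into $N$ cubes of side $1/J$, with lowest corners $z_1,\dots,z_N$. Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and support in $(0,1)^d$. For $\theta\in\{\pm1\}^N$ put
\[
h_\theta=a\sum_{j=1}^N\theta_j\psi_j,\qquad \psi_j(x)=\psi(J(x-z_j))-\psi(J(-x-z_j)).
\]
These functions are odd and bounded by $a$, and $\|h_\theta\|_2^2\ge a^2/C$. Their H\"older norm of order $\xi$ is at most $CaJ^\xi=C/\log n$, so they belong to $\C$.

We use case (ii) of Lemma \ref{lem:hash} with $v_\theta=2h_\theta$. Since $\|v_j\|_2^2\le Ca^2/N$, we may take
\[
k\le C(\mathcal E^2/N+\log n)\le C\mathcal E/\log^{c_0+3}n .
\]
By \eqref{eq:par} and the hypotheses on $H$ and $W$,
\begin{equation}\label{eq:small}
(H^2+k)\log^{c_0+2}n=o(\mathcal E),\qquad \Delta\le4\mathcal E\sqrt{(W+k\log n)/n}=o(\mathcal E).
\end{equation}
Lemma \ref{lem:main}(a) therefore gives $\E_\theta V(2h_\theta;\F)\le V(0;\F)+o(\mathcal E)$. Convexity and $\E_\theta h_\theta=0$ give $\E_\theta V(h_\theta;\F)\ge V(0;\F)$. So there is a $\theta$ with
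\[
V(2h_\theta;\F)-V(h_\theta;\F)\le o(\mathcal E).
\]

Take $f=h_\theta$. Inequality \eqref{eq:response} with $v=u=f$ gives $2n\int f\,(f+\tB_f)\,\mu\le o(\mathcal E)$. Hence
\[
a\|\tB_f\|_1\ge-\int f\,\tB_f\,\mu\ge\|f\|_2^2-o(a^2)\ge a^2/C .
\]
Together with \eqref{eq:par}, this proves the first claim. If $W\le nr_n/\log^cn$, then \eqref{eq:inout} with $g=0$ gives $\|\tB_f-B_f\|_1\le C(W/n+a^2)=o(a)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The worst-case lower bound is Theorem \ref{thm:lower}. For the upper bound, apply Lemma \ref{lem:net}(e) with $J\asymp n^{1/(2\xi+d)}$. It gives $\|f-\varphi\|_2\le Cr_n$ and $H^2\ell\le CK_n\log^{c_0}n\le W$, so that $\ell\le L$. Theorem \ref{thm:upper} and \eqref{eq:range} then give $\|B_f\|_1\le r_n\log^cn$.

For the last assertion, we repeat the lower bound near an arbitrary smooth function. Let $f_0$ be infinitely differentiable on $D$, with H\"older norm of order $\xi$ strictly less than $M$. By scaling, dilation and mollification, such functions are dense in $\C$ for the uniform norm.

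Apply Lemma \ref{lem:net}(e) to $f_0$, with about $\sqrt{K_n}$ cubes and a sufficiently large $\zeta$. For large $n$, it gives $\varphi\in\F(\lfloor H/2\rfloor,\ell)$ such that $\delta=f_0-\varphi$ satisfies $\|\delta\|_2=O(1/n)$, and $H^2\ell\le C(H^2+\sqrt{K_n})\log^{c_0}n$. Keep $h_\theta$, $a$, $\mathcal E$ and $k$ from the preceding proof. By \eqref{eq:range} and \eqref{eq:par},
\[
\ell\le L,\qquad (H^2\ell+HL)\log^{c_0+2}n=o(\mathcal E).
\]
For large $n$, every $f_\theta=f_0+h_\theta$ lies in $\C$. Write $V(\cdot)=V(\cdot\,;\F-\varphi)$. Lemma \ref{lem:main}(b), applied with each $f_\theta$ in turn, and \eqref{eq:small} give
\[
\E_\theta V(2h_\theta)\le\min_\theta V(\delta+h_\theta)+o(\mathcal E).
\]
Also $|V(\delta+2h_\theta)-V(2h_\theta)|\le8Mn\|\delta\|_1=O(1)$. So there is a $\theta$ with $V(\delta+2h_\theta)-V(\delta+h_\theta)\le o(\mathcal E)$.

When $f=f_\theta$, the function $\hf-\varphi$ maximizes $\Gamma_{\delta+h_\theta}$ over $\F-\varphi$. Hence \eqref{eq:response} gives
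\[
\int h_\theta\,(h_\theta+\delta+\tB_{f_\theta})\,\mu\le o(a^2).
\]
As before, $\|\tB_{f_\theta}\|_1\ge a/C$. By \eqref{eq:inout} with $g=\varphi$, we get $\|B_{f_\theta}\|_1>r_n/\log^cn$ for all large $n$. Note that $\|f_\theta-f_0\|_\infty\le a\to0$.

Consequently, for each $j$ the set
\[
\mathcal U_j=\bigcup_{n\ge j}\big\{f\in\C:\ \|B_f\|_1>r_n/\log^cn\text{ at sample size }n\big\}
\]
is dense in $\C$. It is also open. Indeed, $\hf$ is a bounded function of the sample, and by C2 the laws of the sample under $f$ and $f'$ are within $\sqrt{nI}\,\|f-f'\|_\infty$ in total variation. The set $\C$ is compact in the uniform norm. By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ set. On this set the lower bound holds for infinitely many $n$, while the upper bound holds for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $B_f$ and $s(x)^2$ be the bias and the pointwise variance of the estimator at sample size $b$. Since $\E\overline f-f=B_f$, part (a) follows from Jensen's inequality and Theorem \ref{thm:lower}.

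For disjoint blocks, $\overline f(x)$ has variance $s(x)^2/q$. Lemma \ref{lem:risk} gives $\|s\|_2^2\le CW/b$. Hence $\E\|\overline f-f\|_1\le\|B_f\|_1+C\sqrt{W/(qb)}$, and part (b) follows from Theorem \ref{thm:exact}.

For (c), take $f=f_b$ from Theorem \ref{thm:lower}. Then
\[
\frac{\|s\|_2^2}{q\|B_f\|_2^2}\le\frac{CW\log^{2c}b}{qK_b}=:\gamma_b\to0 .
\]
So there is a point $x=x_b$ with $s(x)^2<2\gamma_b\,qB_f(x)^2$. The interval \eqref{eq:ci} can contain $f(x)$ only if
\[
|\overline f(x)-\E\overline f(x)|+z\,\widehat s(x)/\sqrt q\ge|B_f(x)| .
\]
The left side has expectation at most $(1+z)s(x)/\sqrt q$. By Markov's inequality, the coverage probability is at most $(1+z)\sqrt{2\gamma_b}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm.\ Math.\ Phys.}, 130.
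\item Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann.\ Statist.}, 47.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann.\ Statist.}, 51.
\item Dodis, Y. and Smith, A. (2005). Entropic security and the encryption of high entropy messages. \emph{Theory of Cryptography Conference}.
\item Donoho, D.~L. (2002). The Kolmogorov sampler. Technical report, Stanford University.
\item Farrell, M.~H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica}, 89.
\item Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.
\item Harel, I., Hoza, W.~M., Vardi, G., Evron, I., Srebro, N. and Soudry, D. (2024). Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092.
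\item Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Ann.\ Probab.}, 2.
\item Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann.\ Statist.}, 49.
\item Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
\item Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. \emph{Conference on Learning Theory}.
\item Meng, X. and Li, Y. (2025). Inference for deep neural network estimators in generalized nonparametric models. arXiv:2504.09347.
\item Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
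\item Paterson, M.~S. and Stockmeyer, L.~J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J.\ Comput.}, 2.
\item Politis, D.~N. (2021). Scalable subsampling: computation, aggregation and inference. arXiv:2112.06434.
\item Russell, A. and Wang, H. (2002). How to fool an unbounded adversary with a short key. \emph{EUROCRYPT}.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann.\ Statist.}, 48.
\item Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann.\ Statist.}, 10.
\item Wu, K. and Politis, D.~N. (2024). Scalable subsampling inference for deep neural networks. arXiv:2405.08276.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.
\item Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J.\ Mach.\ Learn.\ Res.}, 16.
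\end{list}
\end{document}
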